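\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nz}{\mathbb{N}_0}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{One Variance Threshold Determines the Minimax Exponent of\\ Every Count-Based Loss with Missing Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When relevant labels go missing independently at known rates, a multilabel loss has exactly one unbiased estimator, and its variance can explode. This paper determines what the best biased estimator achieves. It covers every bounded loss that depends on the numbers of relevant labels in finitely many groups, with no regularity assumption on the loss and none on the label distribution. Let $\nu$ be the factor by which the odds of going missing would have to shrink for the unbiased estimator to have bounded variance. We prove that the minimax mean squared error has exponent exactly $1/\max\{1,\nu\}$ in the sample size. This follows from a finite-sample formula for the minimax error that is sharp up to logarithmic factors, uniformly in the loss and the propensities. One linear operator, a spectral truncation of propensity scoring, attains the formula for all these losses at once. We also characterize the losses that admit a polynomial rate, find all possible dependences of the exponent on the propensities, and prove matching bounds for training. A counterexample shows that the law fails for unrestricted losses.
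\end{abstract}

\section{Introduction}

In extreme multilabel classification (XMC), the label set is too large for annotators to inspect, and many relevant labels are never recorded. The standard model, due to \citet{Jain16}, keeps each relevant label with a known probability $p$, its propensity. If the loss is a sum over labels, the corrections of \citet{Natarajan17} remove the resulting bias at a moderate cost in variance. Recall, the $F$-measure and the normalized reductions of \citet{Menon19} are not sums of this kind.

\citet{SB21} wrote down the unbiased estimator for an arbitrary multilabel loss and proved that it is unique. In their experiments it became useless at low propensities, and they closed by asking for losses that trade bias against variance. Behind this request is a basic question: for a given loss and given propensities, how well can \emph{any} method do?

Two kinds of answer exist. For the probability of the empty label set, the question is essentially lossy population recovery, where the minimax mean squared error from $n$ samples is $n^{-\min\{1,p/(1-p)\}}$ up to logarithms \citep{PSW17,DOS20}. For a general loss, the error equals, up to constants, a modulus of continuity \citep{DL91,PW19}. This modulus is an optimization problem over pairs of label distributions, which has to be solved anew for each loss and each propensity.

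We show that for count-based losses all these problems have a common solution, and that its exponent can be read off from the unbiased estimator. The right scale for the noise is the odds $s=(1-p)/p$. If the variance of the unbiased estimator becomes unbounded at odds $s_c$, then at all odds $s>s_c$ the best possible mean squared error has exponent $s_c/s$. Thus an estimator that has broken down still tells us exactly how fast its best replacement converges.

The contributions of this paper are the following.
\begin{enumerate}
\item A formula for the minimax error of every bounded function of $d$ label counts, at every sample size and all propensities, with constants that depend only on $d$ (Theorem~\ref{thm:formula}). It is attained by an explicit bounded loss whose tuning does not depend on the target.
\item The threshold law described above, for label-dependent propensities (Theorem~\ref{thm:law}), and an example showing that it fails without the count structure (Proposition~\ref{prop:counter}).
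\item A classification of losses. Polynomial rates hold at all propensities or at none, and a bound on finite differences decides which (Corollary~\ref{cor:dichotomy}). For functions of recall the criterion is analyticity (Theorem~\ref{thm:analytic}). The possible exponents are described exactly by the monotone sublinear functions of the odds (Theorem~\ref{thm:convex}).
\item Matching upper and lower bounds for training with top-$k$ losses (Theorem~\ref{thm:training}).
\end{enumerate}

\section{Notation and Setting}
\label{sec:setting}

Labels are positive integers, and a problem with $l$ labels uses $[l]=\{1,\dots,l\}$. We identify a label vector with the finite set $y$ of its positive entries. A loss $f^*$ is a bounded real function of such sets. Until Section~\ref{sec:training} the prediction is held fixed and omitted. For vectors, $px$ and $x/p$ are taken entrywise, while $s^m$ and $\binom Nm$ denote products over the coordinates.

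\begin{definition}[Masking Model]
The true label set $Y^*$ has an arbitrary distribution. We observe $Y=\{j\in Y^*:M_j=1\}$, where the masks $M_j\sim\operatorname{Bernoulli}(p_j)$ are independent of each other and of the clean data. The propensities $p_j\in(0,1)$ are known, and $s_j=(1-p_j)/p_j$ are the \emph{odds}.
\end{definition}

\begin{definition}[Count-Based Loss]
A loss is \emph{count-based} if the labels can be partitioned into finitely many groups, finite or infinite, such that $f^*(y)$ depends only on the number of elements of $y$ in each group.
\end{definition}

Every bounded function of the per-example confusion matrix is count-based, with the predicted labels as one group and the rest as another. Position-dependent top-$k$ metrics such as nDCG@$k$ are covered by giving each predicted label its own group.

Since $l$ is huge in XMC, we ask for guarantees that hold for all $l$.

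\begin{definition}[Minimax Error]
With $\hat R$ ranging over possibly randomized functions of $n$ independent copies of $Y$, let
\[
\Err_n(f^*,s)^2=\sup_l\ \inf_{\hat R}\ \sup_{\text{law of }Y^*\subset[l]}\E\big(\hat R-\E f^*(Y^*)\big)^2 .
\]
The \emph{minimax exponent} is $\alpha(f^*,s)=\sup\{a\ge0:\Err_n(f^*,s)^2=O(n^{-a})\}$.
\end{definition}

\citet{SB21} showed that the only function $f$ with $\E[f(Y)\mid Y^*=y]=f^*(y)$ for all $y$ is
\begin{equation}
\label{eq:unbiased}
\mathfrak P_sf^*(y)=\sum_{J\subset y}f^*(J)\prod_{j\in J}(1+s_j)\prod_{j\in y\setminus J}(-s_j).
\end{equation}
Let $V(f^*,s)=\sup_y\E[\mathfrak P_sf^*(Y)^2\mid Y^*=y]$ be its largest second moment, and let $\nabla_Sf^*(y)=\sum_{J\subset S}(-1)^{|J|}f^*(y\setminus J)$.

\begin{lemma}[Second Moment]
\label{lem:moment}
It holds that $V(f^*,s)=\sup_y\sum_{S\subset y}(\nabla_Sf^*(y))^2\prod_{j\in S}s_j$.
\end{lemma}
\begin{proof}
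Given $Y^*=y$, the estimate is the multilinear extension of $f^*$ evaluated at $(M_j/p_j)_{j\in y}$. Expanding around the all-ones vector gives $\sum_{S\subset y}\nabla_Sf^*(y)\prod_{j\in S}(M_j/p_j-1)$. The factors $M_j/p_j-1$ are independent, with mean zero and variance $s_j$.
\end{proof}

In particular, $V$ is nondecreasing in the odds, so the following is a threshold.

\begin{definition}[Variance Index]
The \emph{variance index} is $\nu(f^*,s)=\inf\{\lambda>0:V(f^*,s/\lambda)<\infty\}$, with $\inf\emptyset=\infty$.
\end{definition}

\section{Minimax Estimation for Homogeneous Groups}
\label{sec:homogeneous}

We first treat the \emph{homogeneous case}: there are $d$ groups, all infinite, and the propensity is constant on each. Then $p$ and $s$ are vectors of length $d$, and $f^*$ is given by a bounded function $\varphi:\Nz^d\to\R$ of the true counts $N$. The observed counts $K$ follow the kernel
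\[
\T(N,K)=\binom NKp^K(1-p)^{N-K}.
\]
Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and may change between occurrences.

\subsection{Derivation of Truncated Losses}

Let $L_k(x)=\sum_j\binom kj(-x)^j/j!$ be the Laguerre polynomials. The functions $\psi_k(x)=e^{-x/2}L_k(x)$ form an orthonormal basis of $L^2(0,\infty)$, and $|\psi_k|\le1=\psi_k(0)$ \citep[Ch.~5 and (7.21.3)]{Szego}. For $x\in[0,\infty)^d$ put
\[
\psi_N(x)=\prod_{i=1}^d\psi_{N_i}(x_i),\qquad \tau(x)=\tfrac12\,s\cdot x .
\]
A binomial variable $K$ with parameters $N,p$ has $\E\binom Kj=\binom Njp^j$. This gives the classical identity
\begin{equation}
\label{eq:diagonal}
\sum_K\T(N,K)\,\psi_K(x/p)=e^{-\tau(x)}\psi_N(x).
\end{equation}
We think of $x$ as a frequency. Missing labels damp it by $e^{-\tau(x)}$, and the unbiased estimator amplifies it by $e^{\tau(x)}$.

The \emph{transform} of a real sequence $\Delta\in\ell^1(\Nz^d)$ is the continuous function $\hat\Delta=\sum_N\Delta(N)\psi_N$. It determines $\Delta$, and $\hat\Delta(0)=\sum_N\Delta(N)$. We write $\ip\Delta\varphi=\sum_N\Delta(N)\varphi(N)$.

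\begin{definition}[Profile of a Loss]
Call $\Delta$ \emph{$t$-admissible} if $\|\Delta\|_1\le1$ and $\hat\Delta(x)=0$ whenever $\tau(x)\le t$. For real $t\ge0$ and $n\ge1$ define
\[
A_s(t)=\sup_{\Delta\ t\text{-admissible}}|\ip\Delta\varphi|,\qquad
r_\varphi(n)=\sup_{t\ge0}A_s(t)\min\Big\{1,\frac{e^t}{\sqrt n}\Big\}.
\]
\end{definition}

By duality, $A_s(t)$ is the uniform distance from $\varphi$ to the weak-$*$ closed span of the sequences $N\mapsto\psi_N(x)$ with $\tau(x)\le t$. It is nonincreasing, and $A_s(0)=\|\varphi-\bar\varphi\|_\infty$ for $\bar\varphi=(\sup\varphi+\inf\varphi)/2$. The overall noise level only rescales its argument:
\begin{equation}
\label{eq:scaling}
A_{s/\lambda}(t)=A_s(\lambda t).
\end{equation}

Fix a smooth nonincreasing $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. For $t\ge1$ and $\eta\in(0,1/2]$ let $\chi_t(\tau)=\chi\big(2(\tau-t)/(\eta t)\big)$. This cutoff equals $1$ up to $t$ and vanishes beyond $(1+\eta/2)t$.

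\begin{definition}[Truncated PS Operator]
Let $G_K$ be the sequence with transform $\chi_t(\tau(x))\,e^{\tau(x)}\psi_K(x/p)$. The \emph{truncated propensity-scored loss} is $g_t(K)=\ip{G_K}\varphi$.
\end{definition}

\begin{proposition}[Bias and Range]
\label{prop:upper}
The sequences $G_K$ exist in $\ell^1$, and for all $N$ and $K$,
\begin{align}
\big|\E[g_t(K)\mid N]-\varphi(N)\big|&\le C\eta^{-C}A_s(t),\label{eq:bias}\\
|g_t(K)-\bar\varphi|&\le C\eta^{-C}\sum_{0\le j\le(1+\eta/2)t}(1+j)^Ce^jA_s(j).\label{eq:range}
\end{align}
\end{proposition}

The proof is in Appendix~\ref{app:upper}. The difficulty is that \eqref{eq:diagonal} directly gives only $\ell^2$ bounds, whereas we need $\ell^1$ bounds that do not grow with $N$, $K$ or $1/p$. These come from the kernel estimates of Appendix~\ref{app:kernel}.

\subsection{Optimality of Truncated Losses}

The same kernel estimates show that a high-frequency perturbation of the label distribution is nearly invisible after masking, wherever its mass is located. The proof is in Appendix~\ref{app:lower}.

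\begin{proposition}[Hidden Perturbations]
\label{prop:lower}
For every $t\ge0$ and every $t$-admissible $\Delta$ there is a probability distribution $\pi\ge|\Delta|/2$ on $\Nz^d$ with
\[
\sum_K\frac{(\Delta\T)(K)^2}{(\pi\T)(K)}\le\beta_t^2,\qquad\text{where }\beta_t=C(1+t)^Ce^{-t}.
\]
\end{proposition}

\begin{theorem}[Minimax Error of Every Loss]
\label{thm:formula}
For all bounded $\varphi:\Nz^d\to\R$, $p\in(0,1)^d$, $n\ge1$ and $\eta\in(0,1/2]$,
\begin{equation}
\label{eq:formula}
c\,\eta^{C}\,r_\varphi(n^{1+\eta})\le\Err_n(\varphi,s)\le C\eta^{-C}\,r_\varphi(n^{1-\eta}).
\end{equation}
The upper bound is attained by the sample mean of $g_t$ with $t=\max\{1,\frac{1-\eta}2\log n\}$. In particular, for $n\ge8$,
\begin{equation}
\label{eq:polylog}
(\log n)^{-C}r_\varphi(n)\le\Err_n(\varphi,s)\le(\log n)^Cr_\varphi(n).
\end{equation}
\end{theorem}

\begin{proof}
The function $r_\varphi(n)$ is nonincreasing and $\sqrt n\,r_\varphi(n)$ is nondecreasing. Hence \eqref{eq:polylog} follows from \eqref{eq:formula} with $\eta=1/\log n$.

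\emph{Upper bound.} By definition, $A_s(t)\le r_\varphi(e^{2t})$ and $e^jA_s(j)\le e^{\max\{j,t\}}r_\varphi(e^{2t})$. Any fixed power of $t$ is at most $C\eta^{-C}e^{\eta t/2}$, so the right side of \eqref{eq:range} is at most $C\eta^{-C}e^{(1+\eta)t}r_\varphi(e^{2t})$. Our choice of $t$ has $e^{2t}\ge n^{1-\eta}$ and $e^{(1+\eta)t}\le5\sqrt n$. Therefore
\begin{equation}
\label{eq:tuned}
\big|\E[g_t(K)\mid N]-\varphi(N)\big|\le\varepsilon,\qquad|g_t-\bar\varphi|\le\varepsilon\sqrt n,\qquad\varepsilon=C\eta^{-C}r_\varphi(n^{1-\eta}),
\end{equation}
and the sample mean has root mean squared error at most $2\varepsilon$.

\emph{Lower bound.} Take any $t\ge0$, a $t$-admissible $\Delta$, and $\pi$ from Proposition~\ref{prop:lower}. Let $\lambda=\frac12\min\{1,1/(\beta_t\sqrt n)\}$. Since $\hat\Delta(0)=0$, the sequence $\pi+\lambda\Delta$ is a probability distribution. The laws of $n$ observed count vectors under $\pi+\lambda\Delta$ and $\pi$ have chi-squared divergence at most $(1+\lambda^2\beta_t^2)^n-1\le e^{1/4}-1$, and thus total variation distance below $1/2$. The means of $\varphi$ differ by $\lambda|\ip\Delta\varphi|$.

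To obtain label distributions, condition both laws on $\max_iN_i\le L$. Fix $L$ labels in each group, and draw $Y^*$ uniformly from the subsets of these labels with counts $N$. Then $Y$ is uniform given its counts, so it carries no further information. As $L\to\infty$, the distance and the gap converge to those above. Le Cam's two-point bound, by which the error is at least half the gap times one minus the distance, gives
\begin{equation}
\label{eq:lower}
\Err_n(\varphi,s)\ge c\,A_s(t)\min\Big\{1,\frac{e^t}{(1+t)^C\sqrt n}\Big\}\qquad\text{for all }t\ge0.
\end{equation}
Because $A_s$ is nonincreasing, the supremum defining $r_\varphi(n^{1+\eta})$ can be restricted to $t\le\log n$. There $(1+t)^C\le C\eta^{-C}n^{\eta/2}$, and the claim follows.
\end{proof}

The form \eqref{eq:polylog} is suited to polynomial rates. For slow rates, such as $r_\varphi(n)\asymp(\log n)^{-a}$, taking $\eta=1/2$ in \eqref{eq:formula} determines the error up to a constant factor.

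\section{Minimax Exponents for Count-Based Losses}

We now relate the profile to the variance of the unbiased estimator, and allow finite groups and label-dependent propensities. Afterwards we derive properties of the exponent and work out examples.

\subsection{The Threshold Law}

\begin{lemma}[Index and Profile]
\label{lem:index}
In the homogeneous case let $\gamma=\sup\{a\ge0:A_s(t)=O(e^{-at})\}$. Then $\nu(\varphi,s)=1/\gamma$.
\end{lemma}
\begin{proof}
If $V(\varphi,s/\lambda)<\infty$, the unbiased estimator gives $\Err_n(\varphi,s/\lambda)=O(n^{-1/2})$. Letting $n\to\infty$ in \eqref{eq:lower} and using \eqref{eq:scaling}, we get $A_s(\lambda t)=O((1+t)^Ce^{-t})$. Hence $\gamma\ge1/\lambda$.

Conversely, let $\gamma>1/\lambda$. Then $A_{s/\lambda}(t)=O(e^{-(1+\delta)t})$ for some $\delta>0$. Apply Proposition~\ref{prop:upper} at odds $s/\lambda$ with $\eta=1/2$. The functions $g_t$ are uniformly bounded, and their bias tends to zero as $t\to\infty$. A subsequence converges pointwise to a bounded function. The limit is unbiased, because expectations given $N$ are finite sums. By uniqueness it equals \eqref{eq:unbiased}, so $V(\varphi,s/\lambda)<\infty$.
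\end{proof}

\begin{theorem}[Threshold Law]
\label{thm:law}
Let $f^*$ be a nonconstant count-based loss, and let the propensities $p_j$ be bounded away from $0$ and $1$. Then
\[
\alpha(f^*,s)=\frac1{\max\{1,\nu(f^*,s)\}}.
\]
\end{theorem}

\begin{proof}
\emph{Homogeneous case.} If $A_s(t)=O(e^{-at})$ with $0\le a\le1$, then $r_\varphi(n)^2=O(n^{-a})$, because $\min\{1,v\}\le v^a$. In the other direction, $A_s(t)\le r_\varphi(e^{2t})$ and $r_\varphi(n)\ge A_s(0)/\sqrt n$. So $r_\varphi(n)^2$ has exponent $\min\{1,\gamma\}$, and the claim follows from \eqref{eq:polylog} and Lemma~\ref{lem:index}.

\emph{General case.} Let $\bar s_i$ be the limit superior of the odds in the $i$th infinite group, and let $F_0$ be the union of the finite groups. For $z\subset F_0$, the loss of a set $y$ with $y\cap F_0=z$ is a function $\varphi_z$ of its counts in the infinite groups. Put $\bar\nu=\max_z\nu(\varphi_z,\bar s)$. We show that
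\begin{equation}
\label{eq:reduction}
\nu(f^*,s)=\bar\nu\qquad\text{and}\qquad\alpha(f^*,s)=1/\max\{1,\bar\nu\}.
\end{equation}

Fix $\delta\in(0,1)$. The $i$th infinite group contains infinitely many labels with odds at least $(1-\delta)\bar s_i$. Consider only sets made of $z$ and such labels. Lemma~\ref{lem:moment} gives $\nu(f^*,s)\ge(1-\delta)\bar\nu$. Moreover, observations for these sets can be simulated from homogeneous observations at odds $(1-\delta)\bar s$, by deleting further labels and adding a masked copy of $z$. Thus $\Err_n(f^*,s)\ge\Err_n(\varphi_z,(1-\delta)\bar s)$. Also $\alpha\le1$, as a nonconstant loss is at least as hard to estimate as the bias of a coin. Hence $\alpha\le1/\max\{1,(1-\delta)\bar\nu\}$.

For the reverse bounds, let $s'=(1+\delta)\bar s$. Enlarge $F_0$ to a finite set $F$ by adding the labels whose odds exceed the entry of $s'$ for their group. For $z\subset F$ define $\varphi_z$ as before, now counting labels outside $F$. Each new function is a shift $\varphi_{z\cap F_0}(\cdot+e)$, $e\in\Nz^d$, of an old one. With $\nabla^m$ denoting mixed backward differences, Lemma~\ref{lem:moment} reads
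\begin{equation}
\label{eq:countmoment}
V(\varphi,s')=\sup_N\sum_{m\le N}\binom Nm(s')^m\big(\nabla^m\varphi(N)\big)^2,
\end{equation}
so such shifts do not increase $V$. Expanding the differences in the labels of $F$ bounds $V(f^*,s/\lambda)$ by a finite multiple of $\max_zV(\varphi_z,s'/\lambda)$. Hence $\nu(f^*,s)\le(1+\delta)\bar\nu$.

Finally, delete observed labels outside $F$ at random so that their odds become $s'$, and let $K$ be the remaining counts. With $g_{t,z}$ the truncated loss of $\varphi_z$, use the estimate
\begin{equation}
\label{eq:mixed}
\sum_{z\subset Y\cap F}g_{t,z}(K)\prod_{j\in z}(1+s_j)\prod_{j\in(Y\cap F)\setminus z}(-s_j).
\end{equation}
Given $Y^*$, its mean is that of $g_{t,Y^*\cap F}(K)$, by \eqref{eq:unbiased} and independence. Its absolute value is at most $\prod_{j\in F}(1+2s_j)\max_z\|g_{t,z}\|_\infty$. By \eqref{eq:tuned} with $\eta=1/\log n$ and the homogeneous case, $\alpha\ge1/\max\{1,(1+\delta)\bar\nu\}$. Letting $\delta\to0$ proves \eqref{eq:reduction}.
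\end{proof}

\subsection{Properties of the Exponent}

\paragraph{Polynomial Rates}
Whether a loss can be estimated at a polynomial rate turns out to be a property of the loss alone.

\begin{corollary}[Dichotomy]
\label{cor:dichotomy}
For bounded $\varphi:\Nz^d\to\R$ the following are equivalent.
\begin{enumerate}
\item $\alpha(\varphi,s)>0$ for some $s\in(0,\infty)^d$.
\item $\alpha(\varphi,s)>0$ for all $s\in(0,\infty)^d$.
\item $V(\varphi,s)<\infty$ for some $s\in(0,\infty)^d$.
\item For some $B$, $\binom Nm(\nabla^m\varphi(N))^2\le B^{m_1+\dots+m_d}$ for all $N$ and all nonzero $m\le N$.
\end{enumerate}
\end{corollary}
\begin{proof}
Constant losses satisfy all four statements. Otherwise, by Theorem~\ref{thm:law}, $\alpha(\varphi,s)>0$ means $\nu(\varphi,s)<\infty$. Since $V$ is monotone, this is equivalent to the third statement, whatever $s$ is. If \eqref{eq:countmoment} is finite, bounding each term by the sum gives the fourth statement. Conversely, the fourth makes \eqref{eq:countmoment} finite when all odds are below $1/B$.
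\end{proof}

\paragraph{Dependence on the Propensities}
Different groups, such as head and tail labels, may have different odds. The next theorem says exactly how these can interact. It is proved in Appendix~\ref{app:convex}.

\begin{theorem}[All Possible Exponents]
\label{thm:convex}
If $\varphi$ satisfies the conditions of Corollary~\ref{cor:dichotomy}, there is a nonempty compact set $\Sigma\subset[0,\infty)^d$ such that
\[
\nu(\varphi,s)=\max_{x\in\Sigma}\,s\cdot x\qquad\text{for all }s\in(0,\infty)^d.
\]
Conversely, for every such set $\Sigma$ this formula holds for some bounded $\varphi$.
\end{theorem}

\paragraph{Unrestricted Losses}
Without the count structure, a loss can be easy at one propensity and impossible just below it. The construction, in Appendix~\ref{app:counter}, uses the familiar device of hiding information in parities.

\begin{proposition}[Failure for General Losses]
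\label{prop:counter}
Let all labels have the same propensity. For every $p_0\in(0,1)$ there is a loss with values in $[0,1]$ that has $V\le1$ at propensity $p_0$, but $\Err_n\ge1/4$ for all $n$ at every propensity $p<p_0$.
\end{proposition}

\subsection{Examples}

Many profiles can be read off from an integral representation.

\begin{lemma}[Positive Spectrum]
\label{lem:spectrum}
Let $\varphi(N)=\mathrm{const}+\int\psi_N(x)\dd\sigma(x)$, where $\sigma$ is a finite signed measure that is nonnegative outside a compact set. Then $A_s(t)\le|\sigma|(\{\tau>t\})$, and for all sufficiently large $|x|$,
\[
A_s\big(\tau(x)-\tau(1,\dots,1)\big)\ge c\,|x|^{-d}\,\sigma\big(x+[0,1]^d\big).
\]
\end{lemma}

The proof is in Appendix~\ref{app:convex}. For such losses the truncated loss is a single integral,
\[
g_t(K)=\mathrm{const}+\int\chi_t(\tau(x))\,e^{\tau(x)}\psi_K(x/p)\dd\sigma(x),
\]
which can be tabulated once for each value of $K$.

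\paragraph{Top-$k$ Metrics}
Suppose that $h$ of the $k$ predicted labels are relevant, along with $N$ other labels. Recall is $h/(h+N)$, taken as $0$ if $h=0$. The $F_1$-measure is $2h/(k+h+N)$, and the Jaccard index is $h/(k+N)$. As functions of $N$, these are multiples of $1/(N+a)$ with $a>0$. The generating function
\[
\sum_N\psi_N(x)w^N=\frac1{1-w}\exp\Big(-\frac x2\cdot\frac{1+w}{1-w}\Big)
\]
is the density of $\sigma$ for the loss $w^N$. Integrating against $w^{a-1}\dd w$ over $(0,1)$ shows that $1/(N+a)$ has the density
\[
e^{-x/2}\int_0^\infty v^{a-1}(1+v)^{-a}e^{-xv}\dd v\ \sim\ \Gamma(a)\,x^{-a}e^{-x/2}\qquad(x\to\infty).
\]
Subset accuracy and nDCG@$k$ are eventually constant in $N$, so their densities are $e^{-x/2}$ times a polynomial. Whenever one of these functions of $N$ is nonconstant, Lemma~\ref{lem:spectrum}, applied to $\pm\varphi$, shows that $A_s(t)$ is $e^{-t/s}$ up to powers of $t/s$ as $t/s\to\infty$. By \eqref{eq:reduction}, all five metrics (with $k\ge2$ for nDCG) have $\nu=\limsup_js_j$. They therefore share the exponent $\min\{1,p/(1-p)\}$ of population recovery, where $p=\liminf_jp_j$.

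\paragraph{Functions of Recall}
When the predicted set may also be arbitrarily large, there are two unbounded counts, the true positives $a$ and the false negatives $b$. A function of recall is a function of $a/b$. The following is proved in Appendix~\ref{app:analytic}.

\begin{theorem}[Analyticity]
\label{thm:analytic}
Let $u:(0,\infty)\to\R$ be bounded and continuous. Let $\varphi(a,b)=u(a/b)$ for $a,b\ge1$, and let $\varphi$ be constant on each of the sets $\{a=0,b\ge1\}$ and $\{a\ge1,b=0\}$. Then $\varphi$ can be estimated at a polynomial rate if and only if $u$ extends to a bounded holomorphic function on a sector $|\arg w|<\delta$ for some $\delta>0$.
\end{theorem}

Thus $\sqrt{\mathrm{recall}}$ has a polynomial rate at every propensity, although it is not a Lipschitz function of recall. The hinge $\max\{0,\mathrm{recall}-1/2\}$ has no polynomial rate at any propensity below one.

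\section{Training with Truncated Losses}
\label{sec:training}

The truncated loss is bounded, so it also yields uniform convergence. Let all labels have propensity $p$, and let a predictor map a data point $X$ to a list $\hat y$ of $k$ distinct labels. Consider a loss $f^*(y,\hat y)=\varphi_z(N)$, where $z\subset[k]$ is the set of positions holding relevant labels and $N$ counts the relevant labels outside the list. We assume $\varphi_\emptyset=0$, which holds for the negatives of all five top-$k$ metrics above.

For a class $\mathcal H$ of predictors, a learner sees $n$ copies of $(X,Y)$ and returns an element of $\mathcal H$. Its excess risk is measured on clean labels, against the best element of $\mathcal H$. Let $\operatorname{Exc}_{n,D}$ be the minimax expected excess risk, maximized over $l$, data spaces, and classes with $|\mathcal H|\le2^D$.

\begin{theorem}[Optimal Training]
\label{thm:training}
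Let $D\ge1$ be an integer, $m=n/D\ge8$, and $\bar r(m)=\max_zr_{\varphi_z}(m)+\|f^*\|_\infty/\sqrt m$. With $C$ depending only on $k$ and $p$,
\[
(\log m)^{-C}\,\bar r(m)\le\operatorname{Exc}_{n,D}\le(\log m)^C\,\bar r(m).
\]
The upper bound is attained by empirical risk minimization with the loss \eqref{eq:mixed}, where $F$ is the predicted list and $t$ is tuned for sample size $m$ with $\eta=1/\log m$.
\end{theorem}

\begin{proof}
Let $\varepsilon=(\log m)^C\bar r(m)$. By \eqref{eq:tuned}, the loss \eqref{eq:mixed} has conditional bias at most $\varepsilon$ and absolute value at most $\varepsilon\sqrt m$. Hoeffding's maximal inequality bounds the expected largest deviation over $\mathcal H$ by $C\varepsilon\sqrt m\sqrt{D/n}=C\varepsilon$. This proves the upper bound.

For the lower bound, let $X$ be uniform on $[D]$, and let $\mathcal H$ consist of all maps from $[D]$ to two disjoint lists $\hat y_+,\hat y_-$. Fix $z$, take $\Delta$ and $\pi$ as in Proposition~\ref{prop:lower}, and put $\lambda=\frac13\min\{1,1/(\beta_t\sqrt m)\}$. For $\xi\in\{\pm1\}^D$ and $X=i$, draw a sign $e$ and a count $N$ with probability
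\[
\tfrac12\big(\pi(N)+e\,\xi_i\lambda\Delta(N)\big).
\]
Let $Y^*$ consist of the labels at positions $z$ of $\hat y_e$ and $N$ uniformly random labels outside both lists. As in Theorem~\ref{thm:formula}, we realize this with finitely many labels by conditioning on $N\le L$ and letting $L\to\infty$.

At $X=i$, the risks of the two lists differ by $\xi_i\lambda\ip\Delta{\varphi_z}$. Even if $e$ is revealed, flipping one entry of $\xi$ changes the law of an observation by at most $2\lambda^2\beta_t^2/D$ in squared Hellinger distance $\sum(\sqrt P-\sqrt Q)^2$. The two samples thus have total variation distance at most $\sqrt2/3<1/2$. By Assouad's lemma, for some $\xi$ the learner picks the worse list on at least a quarter of the points in expectation. Its excess risk is then at least $\lambda|\ip\Delta{\varphi_z}|/4$. Taking the supremum over $\Delta$ and $t\le\log m$ gives the term $r_{\varphi_z}(m)$. The same construction with $\Delta=\pi$ a point mass, and $1$ in place of $\beta_t$, gives the term $\|f^*\|_\infty/\sqrt m$.
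\end{proof}

\section{Related Work}

\paragraph{Loss Correction}
Unbiased corrections for label noise were developed by \citet{Natarajan17} and \citet{vRW17}, and for missing labels by \citet{Jain16} and \citet{SB21}. The last of these supplies our setting, the estimator \eqref{eq:unbiased} and its uniqueness. \citet{NJ16} bound the regret for non-decomposable metrics with missing labels under a low-rank model. \citet{ZA24} treat noisy multiclass labels and functions of the population confusion matrix, whereas our nonlinearity acts on each example.

\paragraph{Population Recovery}
\citet{MS13} gave a polynomial-time method for lossy population recovery at every erasure rate, and \citet{PSW17} and \citet{DOS20} gave sharp bounds. The closest work to ours is \citet{PSW17}, together with \citet{JPW20}, who estimate a count distribution with bounded mean in total variation. They use the three-lines theorem, by which the supremum norm of a thinned generating function is log-convex in the odds, and Laguerre polynomials appear in the lower bound of the latter paper. This already singles out the odds as the natural scale. We add a characterization for every bounded functional, with unbounded counts and several groups, and its equivalence with a variance threshold.

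\paragraph{Linear Functionals}
\citet{DL91} and \citet{PW19} show that two-point lower bounds are tight for linear functionals over convex models. The latter also show that some sample mean attains the minimax error up to a universal constant. Theorem~\ref{thm:formula} gives up logarithmic factors relative to that result. In return, it evaluates the modulus for all noise levels through one profile, and it provides one estimator that is linear in the loss.

\paragraph{Photon Loss and Spectral Methods}
Binomial thinning also describes an inefficient photon counter, where the role of efficiency $1/2$ is well known \citep{KHL95}. In that language, \eqref{eq:diagonal} says that loss smooths the Wigner function by a Gaussian. \citet{BGA07} use spectral cutoffs to estimate Wigner functions over smoothness classes, and bound Laguerre coefficients through the differential equation. Our proof borrows two standard tools from the theory of spectral multipliers \citep[see][]{DOSik02}: passing from weighted $\ell^2$ bounds to $\ell^1$ bounds, and writing a multiplier as a superposition of complex exponentials. Lemma~\ref{lem:index} follows the pattern of the direct and inverse theorems of approximation theory.

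\section{Summary and Discussion}

For count-based losses, the optimal trade-off between bias and variance has a simple form. One corrects exactly those frequencies that the noise damps by less than about $\sqrt n$, and discards the others. If $\nu<1$, the unbiased estimator already has the parametric rate. If $\nu>1$, its variance is unbounded, and truncation attains the optimal exponent $1/\nu$.

The results have limits. They assume known propensities and independent masks, which can fail in practice \citep{SWBD22}. The lower bounds allow label sets of any size, so a known small bound on their size can permit faster rates. The exponent describes guarantees that hold for all large $n$. For irregular losses the error can be smaller along a subsequence, and Theorem~\ref{thm:formula} is then the more precise statement. We have not determined the sharp logarithmic factors, and we report no experiments.

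\appendix
\section{Theorems and Proofs}

\subsection{Kernel Estimates}
\label{app:kernel}

The \emph{coefficients} of $h\in L^2([0,\infty)^d)$ are the numbers $\int h\psi_N$. If $h$ is continuous and its coefficients are summable, their transform equals $h$ everywhere.

We use two further facts from \citet[Section 5.1]{Szego}. First, the operator $\mathcal Lh=-(xh')'+xh/4$ satisfies $\mathcal L\psi_k=(k+\frac12)\psi_k$. It is symmetric on smooth functions on $[0,\infty)$ that decay exponentially together with their derivatives, since the factor $x$ removes the boundary terms at zero. Second, the Hardy--Hille formula states that for $0\le w<1$,
\[
\sum_k\psi_k(x)^2w^k=\frac1{1-w}\exp\Big(-x\,\frac{1+w}{1-w}\Big)I_0\Big(\frac{2x\sqrt w}{1-w}\Big),
\]
where $I_0$ is the modified Bessel function.

\begin{lemma}
\label{lem:J}
For $b>0$, the integral $J_k(b)=\int_0^\infty e^{-bx}\psi_k(x)^2\dd x$ is at most $2/(1+b+\sqrt{bk})$.
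\end{lemma}
\begin{proof}
Since $\int_0^\infty e^{-ux}I_0(vx)\dd x=(u^2-v^2)^{-1/2}$ for $u>v\ge0$, the Hardy--Hille formula gives
\[
\sum_kJ_k(b)w^k=\frac1{(1+b)\sqrt{(1-w)(1-qw)}},\qquad q=\Big(\frac{1-b}{1+b}\Big)^2.
\]
The inverse square root is the average of $1/(1-w(\cos^2\theta+q\sin^2\theta))$ over $\theta\in[0,\pi/2]$. Hence
\[
J_k(b)=\frac2{\pi(1+b)}\int_0^{\pi/2}\Big(1-\frac{4b\sin^2\theta}{(1+b)^2}\Big)^k\dd\theta\le\min\Big\{\frac1{1+b},\frac1{\sqrt{bk}}\Big\},
\]
where the second bound uses $1-v\le e^{-v}$ and $\sin\theta\ge2\theta/\pi$.
\end{proof}

The next lemma says that the coefficients of a damped and dilated Laguerre function are concentrated in a window, and are small enough to compensate for its width.

\begin{lemma}
\label{lem:window}
Let $\rho,a>0$, $\omega\in\R$ and $k\in\Nz$. Put
\[
\kappa=k+\tfrac12,\qquad W=\rho+a+\sqrt{a\rho\kappa},\qquad B=1+W+|1-\rho^2|/a .
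\]
The coefficients $c_j$ of $e^{-a(1+\mathrm i\omega)x}\psi_k(\rho x)$ satisfy
\begin{align}
\sum_j\big(B^2+(j+\tfrac12-\rho\kappa)^2\big)|c_j|^2&\le C(1+\omega^2)^2B^2/W,\label{eq:weighted}\\
\sum_j|c_j|&\le C(1+\omega^2)\sqrt{B/W}.\label{eq:lone}
\end{align}
\end{lemma}
\begin{proof}
Write $z=a(1+\mathrm i\omega)$, $u(x)=\psi_k(\rho x)$ and $h=e^{-zx}u$. By Lemma~\ref{lem:J},
\[
I\coloneqq\int e^{-ax/2}u^2=\rho^{-1}J_k\big(a/(2\rho)\big)\le C/W.
\]
Consequently $\int x^je^{-ax}u^2\le Ca^{-j}I$ for $j=0,1,2$.

The differential equation gives $-(xu')'=\rho(\kappa-\rho x/4)u$. Integrating by parts,
\[
I'\coloneqq\int xe^{-ax}(u')^2\le\rho\kappa I+a\int xe^{-ax}uu'\le\rho\kappa I+\frac{I'}2+\frac{a^2}2\int xe^{-ax}u^2,
\]
so $I'\le C(\rho\kappa+a)I$. Direct differentiation yields
\[
(\mathcal L-\rho\kappa)h=e^{-zx}\Big(2zxu'+zu+\Big(\frac{1-\rho^2}4-z^2\Big)xu\Big).
\]
Using $x^2e^{-2ax}\le xe^{-ax}/a$ and $|z|^2=a^2(1+\omega^2)$, we obtain
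\[
\|(\mathcal L-\rho\kappa)h\|_2^2\le C(1+\omega^2)^2\Big(a\rho\kappa+a^2+\frac{(1-\rho^2)^2}{a^2}\Big)I\le C(1+\omega^2)^2\frac{B^2}W.
\]
The coefficients of $(\mathcal L-\rho\kappa)h$ are $(j+\frac12-\rho\kappa)c_j$, and $\|h\|_2^2\le I$. Parseval's identity proves \eqref{eq:weighted}. Since $B\ge1$, we have $\sum_j(B^2+(j+\frac12-\rho\kappa)^2)^{-1}\le C/B$, and \eqref{eq:lone} follows by Cauchy--Schwarz.
\end{proof}

For $t\ge1$ and smooth $m:\R\to\R$ define
\[
\|m\|_{(t)}=\sum_{j=0}^{2d+2}\int_\R\Big|\frac{\mathrm d^j}{\mathrm dv^j}\big(e^vm(tv)\big)\Big|\dd v .
\]

\begin{lemma}[Uniform Multiplier Bounds]
\label{lem:multiplier}
Suppose $\|m\|_{(t)}<\infty$. The following hold for all $p\in(0,1)^d$ and $N\in\Nz^d$.
\begin{enumerate}
\item[(a)] The coefficients of $m(\tau(x))\psi_N(x)$ have $\ell^1$ norm at most $C\|m\|_{(t)}$.
\item[(b)] The coefficients of $m(\tau(x))\psi_N(x/p)$ have $\ell^1$ norm at most $Ct^{d/2}\|m\|_{(t)}$.
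\item[(c)] There is a strictly positive probability distribution $\pi_N$ such that the coefficients $H_N$ of $m(\tau(px))\psi_N(px)$ satisfy
\[
\|H_N\|_1^2\le\sum_K\frac{H_N(K)^2}{(\pi_N\T)(K)}\le Ct^{3d}\|m\|_{(t)}^2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Fourier inversion of $e^vm(tv)$ gives
\[
m(\tau)=\int_\R e^{-(1+\mathrm i\omega)\tau/t}\mu(\omega)\dd\omega,\qquad|\mu(\omega)|\le C\|m\|_{(t)}(1+\omega^2)^{-d-1}.
\]
The exponential factorizes over the coordinates. By Minkowski's inequality, it suffices to treat $d=1$ and this exponential, with $1+\omega^2$ in place of $\|m\|_{(t)}$ and with $\pi_N$ independent of $\omega$. In higher dimension we then take the product distribution. We apply Lemma~\ref{lem:window} with $k=N$.

(a) Here $\rho=1$ and $a=s/(2t)$. Then $B\le2W$, and \eqref{eq:lone} applies.

(b) Here $\rho=1/p$ and $a=s/(2t)$. Then $W\ge1/p$ and $|1-\rho^2|/a=2t(1+p)/p\le4tW$. So $B\le6tW$, and \eqref{eq:lone} applies.

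(c) The first inequality is Cauchy--Schwarz. For the second, $\rho=p$ and $a=(1-p)/(2t)$. Then $W\ge1/(2t)$ and $|1-\rho^2|/a\le4t$, so $B\le11t^2W$. Define
\[
\pi_N(N')=\frac{Z^{-1}}{B^2+p^2(N'-N)^2},
\]
where the normalizer satisfies $Z\le C/(pB)$. For fixed $K$, the weights $p\T(N',K)$ form a negative binomial distribution in $N'$, with mean $(K+1)/p-1$ and variance $(K+1)(1-p)/p^2$. Put $\delta=K+\frac12-p\kappa$. Jensen's inequality gives
\[
(\pi_N\T)(K)\ge\frac{(pZ)^{-1}}{B^2+\big(\delta+\frac{1-p}2\big)^2+(1-p)(K+1)}\ge\frac{cB}{t(B^2+\delta^2)} .
\]
In the last step we used $(1-p)(K+1)\le|\delta|+1+2ta\rho\kappa$ and $a\rho\kappa\le B^2$. By \eqref{eq:weighted},
\[
\sum_K\frac{|c_K|^2}{(\pi_N\T)(K)}\le Ct(1+\omega^2)^2\frac BW\le Ct^3(1+\omega^2)^2.\qedhere
\]
\end{proof}

\subsection{Bias and Range}
\label{app:upper}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $b_0=\chi$ and $b_j(\tau)=\chi(\tau-j)-\chi(\tau-j+1)$ for $j\ge1$. These functions sum to one, and for $j\ge1$ the function $b_j$ vanishes outside $(j-1,j+1)$. Put $m_j(\tau)=b_j(\tau)\chi_t(\tau)e^\tau$. Then $m_j=0$ unless $j-1<(1+\eta/2)t$, and the product rule gives
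\[
\|m_j\|_{(j+1)}\le C\eta^{-C}(1+j)^Ce^j .
\]
By Lemma~\ref{lem:multiplier}(b), the coefficients $G_{K,j}$ of $m_j(\tau(x))\psi_K(x/p)$ obey a bound of the same form in $\ell^1$. Hence the finite sum $G_K=\sum_jG_{K,j}$ lies in $\ell^1$.

Since $\hat G_K(0)=1$, we have $g_t(K)-\bar\varphi=\ip{G_K}{\varphi-\bar\varphi}$. For $j\ge1$ the transform of $G_{K,j}$ vanishes on $\{\tau\le j-1\}$. Therefore
\[
|g_t(K)-\bar\varphi|\le\|G_{K,0}\|_1A_s(0)+\sum_{j\ge1}\|G_{K,j}\|_1A_s(j-1),
\]
which gives \eqref{eq:range}.

Next, $\E[g_t(K)\mid N]=\ip{S_N}\varphi$ for $S_N=\sum_K\T(N,K)G_K$. By \eqref{eq:diagonal} and Lemma~\ref{lem:multiplier}(a),
\begin{equation}
\label{eq:smoother}
\hat S_N(x)=\chi_t(\tau(x))\psi_N(x),\qquad\|S_N\|_1\le C\|\chi_t\|_{(t)}\le C\eta^{-C}.
\end{equation}
Subtracting the point mass at $N$ from $S_N$ leaves a sequence whose transform vanishes on $\{\tau\le t\}$. This proves \eqref{eq:bias}.
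\end{proof}

\subsection{Hidden Perturbations}
\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
If $t<1$, take any strictly positive probability distribution $\pi\ge|\Delta|/2$. Then $|\Delta\T|\le2\pi\T$, and the sum is at most $2$.

For $t\ge1$ let $m(\tau)=(1-\chi(\tau-t+1))e^{-\tau}$. It vanishes for $\tau\le t-1$ and equals $e^{-\tau}$ for $\tau\ge t$. Thus
\[
\|m\|_{(2t)}\le Ct^C\int_{(t-1)/(2t)}^\infty e^{-(2t-1)v}\dd v\le Ct^Ce^{-t}.
\]
Let $H_N$ and $\pi_N$ be given by Lemma~\ref{lem:multiplier}(c) with parameter $2t$. By \eqref{eq:diagonal} and admissibility,
\[
\widehat{\Delta\T}(x)=e^{-\tau(px)}\hat\Delta(px)=m(\tau(px))\hat\Delta(px)=\sum_N\Delta(N)\hat H_N(x).
\]
Hence $\Delta\T=\sum_N\Delta(N)H_N$. The measure $\pi'=\sum_N|\Delta(N)|\pi_N$ has mass at most one, so there is a probability distribution $\pi\ge(|\Delta|+\pi')/2$, which we may take strictly positive. By Cauchy--Schwarz,
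\[
(\Delta\T)(K)^2\le(\pi'\T)(K)\sum_N|\Delta(N)|\frac{H_N(K)^2}{(\pi_N\T)(K)} .
\]
Divide by $(\pi\T)(K)\ge(\pi'\T)(K)/2$, sum over $K$, and apply Lemma~\ref{lem:multiplier}(c).
\end{proof}

\subsection{Dependence on the Propensities}
\label{app:convex}

\begin{proof}[Proof of Lemma~\ref{lem:spectrum}]
For admissible $\Delta$ we have $\ip\Delta\varphi=\int\hat\Delta\dd\sigma$ and $|\hat\Delta|\le1$. This gives the upper bound.

For the lower bound, fix a smooth $b\ge0$ that equals one on $[0,1]$ and is supported in $(-1,2)$. The coefficients $c_j$ of $b(\cdot-x_i)$ on $[0,\infty)$ satisfy
\[
\sum_j|c_j|\le C\Big(\sum_j(j+\tfrac12)^2c_j^2\Big)^{1/2}=C\|\mathcal L\,b(\cdot-x_i)\|_2\le C(1+x_i).
\]
So for large $|x|$, the function $v\mapsto c|x|^{-d}\prod_ib(v_i-x_i)$ is the transform of a sequence that is $(\tau(x)-\tau(1,\dots,1))$-admissible, and $\sigma$ is nonnegative on its support. Integrating against $\sigma$ proves the claim.
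\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Write $\nu(s)=\nu(\varphi,s)$. This function is finite, nondecreasing and positively homogeneous. We show that it is subadditive.

Let $\tau$ and $\tau'$ belong to the odds $s$ and $s'$. Take $t\ge1$, $t'\ge0$, and a sequence $\Delta$ that is $((1+\eta)t+t')$-admissible for $s+s'$. With $S_N$ from \eqref{eq:smoother}, the sequence $\Delta'=\sum_N\Delta(N)S_N$ has transform $\chi_t(\tau)\hat\Delta$ and norm at most $C\eta^{-C}$. Its transform vanishes on $\{\tau'\le t'\}$, because at such a point either $\tau\le(1+\eta)t$ and $\hat\Delta=0$, or else $\chi_t(\tau)=0$. The transform of $\Delta-\Delta'$ vanishes on $\{\tau\le t\}$. Hence
\[
A_{s+s'}\big((1+\eta)t+t'\big)\le C\eta^{-C}\big(A_s(t)+A_{s'}(t')\big).
\]
Choose $\lambda>\nu(s)$ and $\lambda'>\nu(s')$, and set $t=\lambda v$, $t'=\lambda'v$. By Lemma~\ref{lem:index}, the right side is $O(e^{-v})$ as $v\to\infty$, so $\nu(s+s')\le(1+\eta)\lambda+\lambda'$. Subadditivity follows.

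Thus $\nu$ is convex, and it has a subgradient $x$ at each $s$. Monotonicity gives $x\ge0$. Homogeneity gives $s\cdot x=\nu(s)$ and $s'\cdot x\le\nu(s')$ for all $s'$. So the compact set $\Sigma=\{x\ge0:s'\cdot x\le\nu(s')\text{ for all }s'\}$ has the required property.

For the converse, let $\Sigma$ be given. If $\Sigma=\{0\}$, take a constant loss. Otherwise let $(x_j)$ be a sequence in $\Sigma$ that visits each point of a countable dense subset infinitely often, and define
\[
\varphi(N)=\sum_{j\ge1}e^{-j}\psi_N(2jx_j).
\]
Put $h=\max_{x\in\Sigma}s\cdot x$. Lemma~\ref{lem:spectrum} gives $A_s(t)\le\sum_{j>t/h}e^{-j}$, so $\nu(s)\le h$ by Lemma~\ref{lem:index}. For each nonzero $x$ in the dense subset, it also gives
\[
A_s\big(j\,s\cdot x-\tau(1,\dots,1)\big)\ge c\,|2jx|^{-d}e^{-j}
\]
for infinitely many $j$. Hence $\nu(s)\ge s\cdot x$, and $\nu(s)=h$.
\end{proof}

\subsection{Functions of Recall}
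\label{app:analytic}

\begin{proof}[Proof of Theorem~\ref{thm:analytic}]
We use the fourth condition of Corollary~\ref{cor:dichotomy}. Constants in this proof may depend on $\varphi$.

\emph{Sufficiency.} Suppose $u$ is bounded and holomorphic on a sector. Then $u(a/b)$ is uniformly bounded and holomorphic on a polydisc with radii $(ca,cb)$ around each real point with $a,b>0$. Fix $m\le N$ and treat the coordinates separately.

If $m_i=0$ or $m_i>N_i/2$, then $\binom{N_i}{m_i}\le4^{m_i}$. We expand the difference in this coordinate into function values, at the cost of a factor $2^{m_i}$.

If $1\le m_i\le N_i/2$, the difference is an average of derivatives of order $m_i$ at real points in $[N_i/2,N_i]$. Cauchy's estimate contributes a factor $m_i!\,(C/N_i)^{m_i}$, while $\binom{N_i}{m_i}\le N_i^{m_i}/m_i!$. Terms in which the other coordinate equals zero vanish, since $\varphi$ is constant there.

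Altogether, $\binom Nm|\nabla^m\varphi(N)|\le C^{m_1+m_2}$ for $m\ne0$, which implies the condition.

\emph{Necessity.} Since $\binom am\ge(a/m)^m$, the condition gives
\begin{equation}
\label{eq:differences}
|\nabla_1^m\varphi(a,b)|\le(Bm/a)^{m/2}\qquad(1\le m\le a),
\end{equation}
where $\nabla_1$ acts on the first coordinate. Fix an integer $Q\ge\max\{2,3B\}$, to be chosen later. Let $w_0\in(0,1]$ and $b_0=\lceil Q/w_0\rceil$, so that $Q\le b_0w_0<Q+1$. Put $m_j=3\cdot2^j$. Let $P_j$ be the polynomial of degree at most $m_j$ that interpolates $u$ at $m_j+1$ equally spaced nodes spanning $I=[(Q-1)/b_0,(Q+2)/b_0]$. Newton's formula reads
\[
P_j(w)=\sum_{m=0}^{m_j}(-1)^m\binom{\zeta}{m}\nabla_1^m\varphi\big(2^j(Q+2),2^jb_0\big),\qquad\zeta=2^j(Q+2-b_0w).
\]
On the complex disc $\mathcal D=\{w:|Q+2-b_0w|\le3\}$, which contains $I$, we have $|\zeta|\le m_j$ and hence $|\binom\zeta m|\le4^{m_j}$.

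By \eqref{eq:differences}, the terms of $P_{j+1}$ with $m>m_j$ sum in absolute value to at most
\[
\varepsilon_j=m_j16^{m_j}(3B/Q)^{m_j/2}
\]
on $\mathcal D$. The remaining terms of $P_{j+1}$, minus $P_j$, form a polynomial of degree at most $m_j$. It is bounded by $\varepsilon_j$ at the nodes of $P_j$, since both interpolants agree there. By Newton's formula it is bounded by $(m_j+1)8^{m_j}\varepsilon_j$ on $\mathcal D$. For $Q$ large in terms of $B$ alone, we conclude that $|P_{j+1}-P_j|\le2^{-m_j}$ on $\mathcal D$.

So $P_j$ converges uniformly on $\mathcal D$ to a function that is holomorphic in the interior and bounded independently of $w_0$. It equals $u$ at all nodes, and by continuity on all of $I$. This extends $u$ to the disc of radius $w_0/(Q+1)$ around $w_0$. Exchanging the two coordinates does the same for $u(1/w)$, which extends $u$ to discs of radius $cw_0$ around all $w_0\ge1$. Two overlapping discs share a real interval, so the extensions agree. The union of the discs contains a sector.
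\end{proof}

\subsection{Failure for General Losses}
\label{app:counter}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
On a block of $w$ labels, compare a uniformly random subset with a uniformly random subset of even size. In terms of label indicators, the likelihood ratio of the second law to the first is $1+\prod_j(-1)^{Y_j^*}$. After masking at propensity $p$ it becomes $1+U$, where $U=\prod_jh(Y_j)$, $h(1)=-1$ and $h(0)=p/(2-p)$. Under the first law,
\[
|U|\le1,\qquad\E U=0,\qquad\E U^2=q(p)^w,\qquad q(p)=\frac p{2-p}.
\]
Take $m_w=\lceil12\,q(p_0)^{-w}\rceil$ independent blocks, all following the first law or all following the second. Use disjoint sets of labels for different $w$.

Since $\sqrt{1+U}\le1+U/2-U^2/12$ for $|U|\le1$, the two observed laws at $p_0$ have Hellinger affinity at most $1/e$. Their total variation distance is thus at least $1-1/e$. The probability of the empty set tends to zero under both. So for large $w$ there is a family $\mathcal A_w$ of nonempty subsets of these blocks whose two probabilities differ by at least $1/2$.

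Let $g$ be the indicator of $\bigcup_w\mathcal A_w$, and define $f^*(y)=\E[g(Y)\mid Y^*=y]$ with masks of propensity $p_0$. The unbiased estimator at $p_0$ is $g$, so $V\le1$. For each large $w$, the means of $f^*$ under the two clean laws differ by at least $1/2$. At $p<p_0$, the chi-squared divergence between the two samples of size $n$ is $(1+q(p)^w)^{m_wn}-1$. It tends to zero as $w\to\infty$, because $q(p)<q(p_0)$. Le Cam's bound gives $\Err_n\ge1/4$.
\end{proof}

\end{document}
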